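# Immediate Solution Trajectories via Chords

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

## Preface

In *Convex Optimization via Feedbacks* [1], Kryazhimskii asked whether a feedback can bring the ratios $x(t)/t$ of a control system to the solution set of a convex program as $t$ decreases to zero. His affirmative answer, Theorem 4.1 of [1], is the result we regard as the main one and reprove here. The convergence theorems that precede and follow it take a few more lines each, so they are included. Our theorems carry the same numbers as in [1].

## Abstract

A convex function is minimized over a convex compact set in $\mathbf R^n$ under a linear equality constraint, the problem being feasible. Kryazhimskii proved, under two continuity conditions on the relaxed feasible sets, that his regularized half-space shifting feedback has trajectories and that their ratios $x(t)/t$ approach the solution set as $t\to0$. A short self-contained proof is given, with the same accuracy bounds. The feedback is written as one formula in which the discontinuous term has zero weight at its discontinuities. Existence and the bound on the objective both come from one rule: chords stay in any closed convex set containing the velocities. The theorems for $t\to\infty$, with two misprinted bounds corrected, follow from one integration. The weakly regularized feedback is shown to reduce to a single relaxed problem. If its slack is positive, it needs only the first continuity condition.

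**Key words:** convex programming, extremal shifting, differential inclusions, Euler polygons.

**AMS subject classification:** 90C25, 93B52, 34A60.

## 1 Approach

### 1.1 Problem: Setting, Assumptions, Notation

Consider the problem

$$\text{minimize } J(x),\qquad x\in M,\qquad Fx=b. \tag{1.1}$$

The function $J$ is convex on $\mathbf R^n$, hence continuous, the set $M\subset\mathbf R^n$ is convex and compact, $F$ is an $r\times n$ matrix, and a feasible point exists. Let $J^0$ be the optimal value and $X^0$ the solution set, and fix $x^0\in X^0$. The constants $K_J$, $K_F$, $K_M$ bound $|J(u)|$, $|Fu-b|$, $|u|$ on $M$. For $\gamma,\sigma\ge0$ put

$$J^0[\gamma]=\min\{J(x): x\in M,\ |Fx-b|^2\le\gamma\},$$

$$X^0[\gamma,\sigma]=\{x\in M: |Fx-b|^2\le\gamma,\ J(x)\le J^0+\sigma\},$$

$$O(\gamma,\sigma)=\sup\{\operatorname{dist}(x,X^0): x\in X^0[\gamma,\sigma]\}.$$

By these definitions, $z\in X^0[\gamma,\sigma]$ implies

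$$\operatorname{dist}(z,X^0)\le O(\gamma,\sigma),\qquad J^0[\gamma]-J^0\le J(z)-J^0\le\sigma. \tag{1.2}$$

Thus every inclusion of this kind proved below carries both accuracy estimates used in [1]. Moreover,

$$O(\gamma,\sigma)\to0\quad\text{as}\quad\gamma,\sigma\to0, \tag{1.3}$$

since $M$ is compact and every limit point of $z_k\in X^0[\gamma_k,\sigma_k]$ with $\gamma_k,\sigma_k\to0$ solves (1.1).

### 1.2 Outline of the Method

The feedbacks, the theorems and the device of comparing a control with $x^0$ are due to Kryazhimskii [1], who builds on the extremal shifting of Krasovskii and Subbotin [2]. Our comparisons refer to [1]. Of the later journal paper [3] we have seen only the abstract.

In [1] the main theorem rests on two quoted lemmas of set-valued analysis and a quoted existence theorem (Aubin and Cellina [4]). Upper semicontinuity is verified on three regions and at $t=0$, and the pieces are glued. The velocities are then estimated in three cases.

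Here the regions are replaced by one continuous weight, so nothing is glued and the velocities are estimated all at once. The time $t=0$ needs no attention. The entire proof consists of the chord rule (1.4), Lemmas 3.1 and 3.2, and Subsection 4.2. Beyond elementary convexity, it uses only the Arzelà–Ascoli theorem and the fact that a Lipschitz function is the integral of its derivative.

The ingredients are classical. Lemma 3.1 is part of Berge's maximum theorem [5]. Lemma 3.2 goes back to Marchaud and Zaremba, and its proof by polygons is close to Filippov's [6, §7]. Both are proved in full.

The inequality of Section 2 is that of [1, Lemma 2.3]. It is also the drift-plus-penalty bound (Neely [7]). Its half-space version is akin to Blackwell's approachability argument [8] and underlies constraint aggregation (Ermoliev, Kryazhimskii and Ruszczyński [9]). We claim no new idea for this inequality, only the economy of obtaining three theorems from one integration.

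### 1.3 Feedbacks

A *motion* is a Lipschitz function $x(\cdot):[0,\infty[\ \to\mathbf R^n$ with $x(0)=0$ and $\dot x(t)\in M$ almost everywhere (a.e.). Motions obey the *chord rule*: for a closed convex set $C$ and $s<t$,

$$\dot x\in C\ \text{ a.e. on }[s,t]\quad\Longrightarrow\quad\frac{x(t)-x(s)}{t-s}\in C. \tag{1.4}$$

To see this, integrate the linear inequalities that define $C$. In particular, $x(t)/t\in M$.

A *feedback* is any function $U:[0,\infty[\ \times\mathbf R^n\to M$. Its *$\delta$-trajectory* $x_\delta(\cdot)$ is the polygonal motion with slope $U(t_i,x_\delta(t_i))$ on $[t_i,t_{i+1}]$, where $t_i=i\delta$. Its *trajectories* are the locally uniform limits of $\delta_k$-trajectories with $\delta_k\to0$. Since all polygons are $K_M$-Lipschitz, the Arzelà–Ascoli theorem provides at least one trajectory.

A *contingent feedback* $\mathcal U$ has nonempty subsets of $M$ as its values. Its *trajectories* are the motions with $\dot x(t)\in\mathcal U(t,x(t))$ a.e.

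Put $D(t,x,u)=2(Fx-tb)^T(Fu-b)$. Along a motion, the discrepancy $d(t)=|Fx(t)-tb|^2$ satisfies

$$\dot d(t)=D(t,x(t),\dot x(t))\ \text{ a.e.},\qquad |Fx(t)/t-b|^2=d(t)/t^2. \tag{1.5}$$

For each $(t,x)$, let $Q(t,x)$ be a closed convex subset of $M$ containing all feasible points of (1.1). For $\alpha>0$ define

$$\begin{aligned}
\mathcal U_\alpha(t,x)&=\operatorname{argmin}\{D(t,x,u)+\alpha J(u): u\in Q(t,x)\},\\
\mathcal U_0(t,x)&=\operatorname{argmin}\{J(u): u\in Q(t,x),\ D(t,x,u)\le0\},\\
Q_0(t,x)&=\operatorname{argmin}\{J(u): u\in Q(t,x)\}.
\end{aligned}$$

The first objective differs from the one in [1] by a term independent of $u$. Since $D(t,x,x^0)=0$, the point $x^0$ is admissible in all three problems. The three sets are nonempty, convex and compact, and

$$\mathcal U_0(t,x)\cup Q_0(t,x)\subset P:=\{u\in M: J(u)\le J^0\}. \tag{1.6}$$

The set $P$ is closed and convex.

## 2 Solutions

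### 2.1 α-Shifting

**Lemma 2.1** *Let $\alpha\ge0$, and let the values $u=U(t,x)$ of a feedback satisfy*

$$D(t,x,u)+\alpha(J(u)-J^0)\le0. \tag{2.1}$$

*Then for $t>0$ the ratio $z=x_\delta(t)/t$ lies in $M$, and*

$$|Fz-b|^2+\frac\alpha t\,(J(z)-J^0)\le\frac{K_F^2\delta}{t}. \tag{2.2}$$

*For trajectories under $U$ the same holds with $\delta=0$.*

**Proof.** Let $u_i$ be the slope on $[t_i,t_{i+1}]$. Inside this interval,

$$\dot d(\tau)=D(t_i,x_\delta(t_i),u_i)+2(\tau-t_i)|Fu_i-b|^2,$$

so (2.1) gives

$$\dot d(\tau)+\alpha\,(J(\dot x_\delta(\tau))-J^0)\le2K_F^2(\tau-t_i).$$

The right side has mean value at most $K_F^2\delta$ on $[0,t]$. Integrate, apply Jensen's inequality $tJ(z)\le\int_0^tJ(\dot x_\delta)\,d\tau$, and divide by $t^2$. This gives (2.2). For trajectories, pass to the limit. □

An *$\alpha$-shifting feedback* $U_\alpha$ is any selection of $\mathcal U_\alpha$.

**Theorem 2.1** *Let $\alpha>0$ and $t>0$.*

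1) *The $\delta$-trajectory under $U_\alpha$ satisfies $x_\delta(t)/t\in X^0[(2K_J\alpha+K_F^2\delta)/t,\ K_F^2\delta/\alpha]$.*

2) *All trajectories under $U_\alpha$ satisfy $x(t)/t\in X^0[2K_J\alpha/t,\,0]$.*

**Proof.** Comparison with $x^0$ gives (2.1). In (2.2), drop the first term to bound $J(z)$, and use $J(z)-J^0\ge-2K_J$ to bound $|Fz-b|^2$. □

### 2.2 Half-Space Shifting

A *half-space shifting feedback* $U_0$ is any selection of $\mathcal U_0$.

**Theorem 2.2** *Let $t>0$.*

1) *The $\delta$-trajectory under $U_0$ satisfies $x_\delta(t)/t\in X^0[K_F^2\delta/t,\,0]$.*

2) *All trajectories under $U_0$ satisfy $x(t)/t\in X^0$.*

**Proof.** By (1.6), $U_0$ satisfies (2.1) for every $\alpha\ge0$. In (2.2) take $\alpha=0$, and then let $\alpha\to\infty$. □

**Remark 2.1** The first assertions of these theorems appear in [1] with the sets $X^0[2K_J\alpha/t,K_F^2\delta\alpha]$ and $X^0[0,K_J^2\delta/t]$. In that form they are false. Take

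$$n=r=1,\quad F=1,\quad b=0,\quad Q\equiv M=[-1,2],\quad J(u)=u,\quad K_J=K_F=2,\quad \delta=1,\quad \alpha=0.1.$$

Under $U_\alpha$ the first slopes are $-1$ and $2$, so $x_\delta(2)/2=1/2$. This violates both conditions for membership in $X^0[0.2,\,0.4]$. Under $U_0$ the ratio $x_\delta(1)/1=-1$ is infeasible. The bounds stated above are the ones that the computations in [1, Lemmas 2.3 and 2.4] support.

## 3 Continuous Time Control Pattern

### 3.1 Contingent Feedbacks

Write $p=(t,x)$. A map $C$ whose values are nonempty subsets of $M$ is *closed at $p$* if

$$p_k\to p,\quad u_k\in C(p_k),\quad u_k\to u\quad\Longrightarrow\quad u\in C(p).$$

It is *continuous at $p$* if, in addition, for any $p_k\to p$ each $v\in C(p)$ is the limit of some $v_k\in C(p_k)$. For closed-valued maps into the compact set $M$, this is the usual continuity.

**Lemma 3.1** *Let $C$ be closed-valued and continuous at $p$, and let $f$ be a continuous function. Then the map $q\mapsto\operatorname{argmin}\{f(q,u):u\in C(q)\}$ is closed at $p$.*

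**Proof.** Let minimizers $u_k$ at $p_k\to p$ converge to $u$. Then $u\in C(p)$. Given $v\in C(p)$, take $v_k\in C(p_k)$ tending to $v$ and pass to the limit in $f(p_k,u_k)\le f(p_k,v_k)$. □

**Lemma 3.2** *A contingent feedback $\mathcal U$ that is convex-valued and closed at all points with $t>0$ has a trajectory.*

**Proof.** Choose any selection $U$ of $\mathcal U$. Let $x(\cdot)$ be a locally uniform limit of its $\delta_k$-trajectories $x_k(\cdot)$, where $\delta_k\to0$. Being Lipschitz, $x(\cdot)$ is differentiable a.e. Fix a point $t>0$ of differentiability. Put $p=(t,x(t))$, and let $C_\varepsilon$ be the closed $\varepsilon$-neighborhood of the closed convex set $\mathcal U(p)$.

All values of $\mathcal U$ near $p$ lie in $C_\varepsilon$. Otherwise, compactness of $M$ and closedness at $p$ would give a point of $\mathcal U(p)$ at distance at least $\varepsilon$ from $\mathcal U(p)$.

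The slopes of $x_k(\cdot)$ on $[t,t+h]$ are chosen at nodes whose distance from $p$ is at most $(1+K_M)(h+\delta_k)+|x_k(t)-x(t)|$. So for small $h>0$ and large $k$ they lie in $C_\varepsilon$, and the chord rule gives

$$\frac{x_k(t+h)-x_k(t)}{h}\in C_\varepsilon.$$

Let $k\to\infty$, then $h\to0$, then $\varepsilon\to0$. We obtain $\dot x(t)\in\mathcal U(p)$. □

### 3.2 Contingent α-Shifting

**Condition A** The map $Q$ is continuous at all points with $t>0$.

Each of Conditions 3.1 and 4.1 of [1] implies Condition A.

**Theorem 3.1** *Let $\alpha>0$, and let Condition A hold.*

1) *The contingent feedback $\mathcal U_\alpha$ has a trajectory.*

2) *All its trajectories satisfy $x(t)/t\in X^0[2K_J\alpha/t,\,0]$ for $t>0$.*

3) *As $t\to\infty$, $\operatorname{dist}(x(t)/t,X^0)\to0$ uniformly over these trajectories.*

**Proof.** Lemmas 3.1 and 3.2 give assertion 1. Along a trajectory, (2.1) reads $\dot d+\alpha(J(\dot x)-J^0)\le0$. The integration in Lemma 2.1 gives (2.2) with $\delta=0$, and assertion 2 follows as in Theorem 2.1. For assertion 3 use (1.2) and (1.3). □

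## 4 Immediate Solution Trajectories

### 4.1 Problem

We seek a contingent feedback that has trajectories, all of which satisfy

$$\operatorname{dist}(x(t)/t,X^0)\to0\quad\text{as}\quad t\to0. \tag{4.1}$$

The map $\mathcal U_0$ is too rigid for this purpose. It forces $d\equiv0$, while at zero discrepancy it equals $Q_0$, whose points usually violate $Fu=b$ (cf. [1, Theorem 3.2]). The remedy in [1] is to tolerate a discrepancy $\rho(t)$.

Fix a continuous nondecreasing function $\rho$ on $[0,\infty[$, positive for $t>0$, with $\rho(t)/t^2\to0$ as $t\to0$.

### 4.2 Regularized Contingent Half-Space Shifting

The following is Condition 4.2 of [1].

**Condition B** The map $(t,x)\mapsto\{u\in Q(t,x):D(t,x,u)\le0\}$ is continuous at all points with $t>0$ and $Fx\ne tb$.

For $t>0$ put

$$\omega(t,x)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{2|Fx-tb|^2}{\rho(t)}\Big\}\Big\},\qquad \mathcal U_*=(1-\omega)\,\mathcal U_0+\omega\,Q_0,$$

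and let $\mathcal U_*(0,x)=Q(0,x)$. This is exactly the feedback defined piecewise in [1, (4.5), (4.6)]. The weight $\omega$ is continuous for $t>0$. It equals $1$ where $Fx=tb$, and $0$ where $|Fx-tb|^2\ge\rho(t)$.

**Theorem 4.1** *Let Conditions A and B hold.*

1) *The contingent feedback $\mathcal U_*$ has a trajectory.*

2) *For $t>0$, all its trajectories satisfy $x(t)/t\in X^0[\rho(t)/t^2,\,0]$, and hence*

$$\operatorname{dist}(x(t)/t,X^0)\le O(\rho(t)/t^2,0),\qquad J^0[\rho(t)/t^2]-J^0\le J(x(t)/t)-J^0\le0.$$

3) *The convergence (4.1) is uniform over these trajectories.*

**Proof.** 1) The values of $\mathcal U_*$ are convex. By Lemma 3.2 it suffices to check closedness at a point $p=(t,x)$ with $t>0$. Let $p_k\to p$ and

$$(1-\omega(p_k))u_k+\omega(p_k)v_k\to w,\qquad u_k\in\mathcal U_0(p_k),\quad v_k\in Q_0(p_k).$$

Along a subsequence, $u_k\to u$ and $v_k\to v$, so $w=(1-\omega(p))u+\omega(p)v$. Lemma 3.1 gives $v\in Q_0(p)$. If $Fx\ne tb$, it also gives $u\in\mathcal U_0(p)$. If $Fx=tb$, then $u$ has weight zero. In both cases $w\in\mathcal U_*(p)$.

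2) By (1.6), the values of $\mathcal U_*$ for $t>0$ lie in the convex set $P$. The chord rule gives $x(t)/t\in P$.

Next fix $t>0$. At almost every $\tau\in[0,t]$ with $d(\tau)>\rho(t)$ we have $\omega=0$, since $\rho(t)\ge\rho(\tau)$. There $\dot x(\tau)\in\mathcal U_0(\tau,x(\tau))$, so $\dot d(\tau)\le0$. Thus $d$, which starts at $0$, cannot rise above the level $\rho(t)$ on $[0,t]$. Hence $d(t)\le\rho(t)$. Now (1.5) gives the inclusion, and (1.2) gives the estimates.

3) Apply (1.3) to assertion 2. □

**Example 4.1** Condition B cannot be omitted from assertion 1. In $\mathbf R^2$ take $F=I$, $b=0$ and $J(u)=-2u^{(1)}-u^{(2)}$. Let $Q\equiv M$ be the triangle with vertices $0,e_1,e_2$. Then $Q_0=\{e_1\}$, motions have nonnegative coordinates, and $D=2x^Tu$.

Suppose that $\mathcal U_*$ has a trajectory. Where $x^{(2)}>0$, all points of $\mathcal U_0$ and $Q_0$ have zero second coordinate. Hence $x^{(2)}\equiv0$. At nonzero points of the first axis $\mathcal U_0=\{e_2\}$, so $\dot x^{(2)}=0$ forces $\omega=1$. At the origin $\omega=1$ as well. Thus $\omega=1$ a.e. and $x(t)=te_1$. But then $d(t)=t^2>\rho(t)$ and $\omega=0$ for all small $t>0$, a contradiction.

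### 4.3 Weakly Regularized Contingent Half-Space Shifting

In this subsection $\rho$ is also continuously differentiable on $]0,\infty[$, with $\dot\rho>0$. For $t>0$ put

$$\mathcal U_{0w}(t,x)=\operatorname{argmin}\{J(u):u\in Q(t,x),\ D(t,x,u)\le\dot\rho(t)\}.$$

The feedback $\mathcal U_{*w}$ of [1, (4.33)] equals $\mathcal U_{0w}$ where $4K_M|F^T(Fx-tb)|\ge\dot\rho(t)$. At the other points with $t>0$ it is a convex combination of $\mathcal U_{0w}$ and $Q_0$, and at $t=0$ it equals $Q$. The combination turns out to have no effect.

**Lemma 4.1** *For $t>0$, $\mathcal U_{*w}=\mathcal U_{0w}$.*

**Proof.** Where the combination is used, every $u\in M$ satisfies

$$D(t,x,u)=2\big(F^T(Fx-tb)\big)^T(u-x^0)\le4K_M|F^T(Fx-tb)|\le\dot\rho(t).$$

So $\mathcal U_{0w}=Q_0$ there, and a convex combination of a convex set with itself is that set. □

**Theorem 4.2** *Let Condition A hold, and let $\dot\rho$ be continuous and positive on $]0,\infty[$. Then the three assertions of Theorem 4.1 hold for $\mathcal U_{*w}$.*

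**Proof.** Since $x^0$ is admissible, $\mathcal U_{0w}\subset P$, and the chord rule gives $x(t)/t\in P$. From $\dot d\le\dot\rho$ and $d(0)=\rho(0)=0$ we get $d\le\rho$. Assertions 2 and 3 follow.

For assertion 1 we verify the closedness required in Lemma 3.2. Let $p_k\to p=(t,x)$ with $t>0$, and let $u_k\in\mathcal U_{0w}(p_k)$ tend to $u$. Then $u$ is admissible at $p$. Given any $v$ admissible at $p$, take $v_k\in Q(p_k)$ tending to $v$, and take $\theta\in\ ]0,1[$. We have

$$D(p_k,\theta v_k+(1-\theta)x^0)=\theta D(p_k,v_k)\to\theta D(p,v)<\dot\rho(t).$$

So $\theta v_k+(1-\theta)x^0$ is admissible at $p_k$ for large $k$, whence $J(u)\le J(\theta v+(1-\theta)x^0)$. Letting $\theta\to1$ gives $u\in\mathcal U_{0w}(p)$. □

**Remark 4.1** In [1], Theorem 4.2 assumes a further continuity condition (Condition 4.3), which we do not need. On the other hand, [1] asks only that $\rho$ be strictly increasing and continuously differentiable, although its formula (4.34) divides by $\dot\rho$. We do not claim existence when $\dot\rho$ has zeros. This restriction does not concern Theorem 4.1.

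**Remark 4.2** For any $\rho$ from Subsection 4.1, the function $\rho_1(t)=\int_0^te^{-s}\rho(s)\,ds$ meets the assumptions of Theorem 4.2, and $\rho_1\le\rho$. Thus the weakly regularized feedback attains the accuracy of Theorem 4.1 under Condition A alone, even in Example 4.1.

## References

1. A. Kryazhimskii, *Convex Optimization via Feedbacks*, Working Paper WP-94-109, IIASA, Laxenburg, 1994.

2. N.N. Krasovskii and A.I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

3. A.V. Kryazhimskii, *Convex optimization via feedbacks*, SIAM J. Control Optim., 37 (1998), pp. 278–302.

4. J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

5. C. Berge, *Topological Spaces*, Oliver and Boyd, Edinburgh, 1963.

6. A.F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

7. M.J. Neely, *A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs*, arXiv:1412.0791, 2014.

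8. D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.

9. Yu.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński, *Constraint aggregation principle in convex optimization*, Math. Programming, 76 (1997), pp. 353–372.
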